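# Cost-independent decomposition of separable convex programs in O(√χ log(1/ε)) rounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The coupled-decompositions method of Morell, López Vicario and Seco-Granados solves separable convex programs without a step size. It is restricted to one coupling constraint, and its general guarantee is asymptotic. In this article we allow any number of linear coupling constraints, provided that each participant enters them through one scalar resource. We give a step-size-free method that halves a bound on the ℓ₁ distance to an optimal allocation every O(√χ) rounds. In each round, every participant solves at most one subproblem. The number χ depends only on the coupling matrix, and no smoothness, strong convexity or bound on the prices is needed. For a totally unimodular matrix of rank r we have χ ≤ r + 1, so O(√r) rounds suffice per halving, whereas classical proximity scaling uses a number proportional to the number of participants. We also prove that the square root is optimal, up to logarithmic factors, for deterministic methods. This holds already for totally unimodular matrices and a fixed relative accuracy, even when primal and dual subproblems are combined freely.

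## 1 Introduction

Many allocation problems in communications and networking are convex programs whose objective is a sum of private costs and whose constraints describe shared resources. Decomposition methods solve them through a controller that repeatedly asks the participants to solve small subproblems [1]. The participants work in parallel, so a central measure of efficiency is the number of rounds of this exchange.

Classical primal and dual decompositions need a step size. The coupled-decompositions method (CDM) of Morell, López Vicario and Seco-Granados [2] removes it by alternating the two kinds of subproblem. Their main result is that the CDM converges for differentiable convex problems with one coupling constraint. A rate is derived only for demands that follow a power law. Even there, the contraction factor ([2], Eq. 33) can be 1 − 1/J with J participants.

We seek a rate for the allocation itself that holds for all convex costs and for many coupling constraints. The benchmark is the proximity-scaling algorithm of Hochbaum and Shanthikumar [3]. For an integer matrix with subdeterminants at most Δ in absolute value, it evaluates each cost at O(JΔ) points per halving of the error. We reduce this number to O(√(rΔ)), where r ≤ J is the rank of the matrix.

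The contributions are: (i) a method for any number of linear constraints on scalar resources, which needs O(1 + √(χ/q)) rounds per halving when each participant solves q subproblems per round; (ii) convergence of its prices under strict feasibility; (iii) a version that needs no knowledge of χ, at a logarithmic overhead; and (iv) a lower bound for deterministic methods that matches √(χ/q), at fixed relative accuracy, up to a factor O(log^{5/2} χ).

Section 2 states the problem and discusses earlier work. Section 3 presents the method and proves its rate, and Section 4 proves the lower bound. Section 5 gives applications and Section 6 concludes.

## 2 Problem formulation and existing solutions

### 2.1 Problem formulation

We study the program

$$
\begin{aligned}
\min_{\{\mathbf x_j\},\,\mathbf y}\quad & \sum_{j=1}^J f_j(\mathbf x_j)\\
\text{s.t.}\quad & \mathbf x_j\in\mathcal X_j,\quad h_j(\mathbf x_j)\le y_j,\quad j=1,\dots,J,\\
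& A\mathbf y\le \mathbf C,\quad \mathbf y\in\mathcal Y=\mathcal Y_1\times\dots\times\mathcal Y_J ,
\end{aligned}
\tag{1}
$$

which we assume feasible. Here $A\in\mathbb R^{m\times J}$, the sets $\mathcal X_j\subset\mathbb R^{n_j}$ are compact and convex, and $f_j,h_j:\mathcal X_j\to\mathbb R$ are continuous and convex. We write $\mathcal Y_j=h_j(\mathcal X_j)=[a_j,b_j]$, discard participants with $a_j=b_j$, and set

$$B=\sum_{j=1}^J(b_j-a_j).$$

For $A\ge0$, the coupling in (1) amounts to the constraints $\sum_jA_{ij}h_j(\mathbf x_j)\le C_i$. The problem of [2] is the case in which $A$ is a single row of ones.

### 2.2 Subproblems and rounds

The primal and dual subproblems of participant $j$ are

$$
p_j(y)=\min\{f_j(\mathbf x):\mathbf x\in\mathcal X_j,\ h_j(\mathbf x)\le y\},
\qquad
d_j(\lambda)=\min_{\mathbf x\in\mathcal X_j}\{f_j(\mathbf x)+\lambda h_j(\mathbf x)\}.
\tag{2}
$$

The function $p_j$ is finite, convex and lower semicontinuous on the interval $\mathcal Y_j$, and hence continuous there. Problem (1) is equivalent to minimizing

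$$P(\mathbf y)=\sum_jp_j(y_j)\quad\text{over}\quad\mathcal F=\{\mathbf y\in\mathcal Y:A\mathbf y\le\mathbf C\}.$$

We denote by $\mathbf y^*$ the lexicographically smallest minimizer. Given $\mathbf y\in\mathcal F$, the primal subproblems provide feasible variables $\mathbf x_j$ of total cost $P(\mathbf y)$.

The controller knows $A$, $\mathbf C$ and $\mathcal Y$. In one *round*, it sends each participant at most $q\ge1$ subproblems, chosen in the light of all earlier rounds, and receives the answers. The controller's own computations are not counted. Our method uses only the optimal values of primal subproblems. Our lower bound allows both kinds of subproblem, at individual prices, with all optimal values, minimizers and multipliers returned.

### 2.3 The condition number of the coupling

A nonzero vector of a linear subspace is *elementary* if its support is minimal among the nonzero vectors of that subspace. We use the following theorem of Rockafellar [4]: every vector $\mathbf w$ of a subspace is a finite sum of elementary vectors $\mathbf e$ that *conform* to it, meaning that $e_iw_i>0$ whenever $e_i\ne0$.

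For the subspace $\mathcal W=\{(\mathbf g,A\mathbf g):\mathbf g\in\mathbb R^J\}$, define

$$
\chi(A)=\max\left\{\frac{\|\mathbf g\|_1}{|g_j|}:\ (\mathbf g,A\mathbf g)\text{ elementary in }\mathcal W,\ g_j\neq0\right\}.
\tag{3}
$$

This is an ℓ₁ version of the circuit imbalance measure [5]. In Section 5 we check that $\chi(A)\le2$ for the problem of [2], and that $\chi(A)\le\min\{J,r+1\}$ if $A$ is totally unimodular of rank $r$.

### 2.4 Existing techniques

A first group of techniques controls the distance to an optimal allocation for arbitrary convex costs. For one budget constraint, cost-independent bounds that are logarithmic in the accuracy are classical. They come from selection algorithms [6] and greedy scaling [7], and the latter extends to polymatroids. For general matrices, the closest work is [3] (see also the survey [8]). It solves a piecewise-linear approximation, uses a proximity theorem to shrink a box around the solution, and repeats. With $q=1$, it takes $O(J\Delta\log(B/\varepsilon))$ rounds. Polynomial algorithms for the totally unimodular case are also given in [9]. We know of no earlier cost-independent bound for that case whose number of rounds is sublinear in the rank.

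A second group controls the objective value. It includes Chubanov's descent method [10] and the method of Dong et al. [11], which uses a nearly linear total number of subgradients. Without a growth assumption, a small objective error does not locate the allocation.

A third group consists of oracle algorithms for exact linear programming, such as [12]. Their bounds are polynomial in the dimension and logarithmic in a condition number of the matrix. This type of dependence is preferable when $\chi(A)$ is exponentially large. Our results are aimed at moderate $\chi(A)$, as in network problems.

We borrow several ideas. Refining a piecewise-linear model around its minimizer is standard in separable programming [13], and the use of conformal decompositions to prove proximity follows [3]. Graded dyadic meshes, averaging and restarting are also standard. Our lower bound builds on pointer chasing [14] and on the adversary arguments of parallel convex optimization [15]. The new elements are the amortization that yields √χ and the simulation of pointer chasing under totally unimodular constraints.

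## 3 The method

### 3.1 Description of the method

Fix a number $\chi\ge\chi(A)$ and put

$$K=\big\lceil\sqrt{6q\chi}\,\big\rceil,\qquad T=\lceil18\chi/K\rceil .\tag{4}$$

The points at which $p_j$ has been evaluated are its *nodes*. They include $a_j$ and $b_j$ and are never discarded. A *gap* is an open interval between consecutive nodes. Let $\hat p_j$ be the piecewise-linear interpolant of $p_j$ at the nodes, and let $\hat P=\sum_j\hat p_j$. The *master problem* is to find the lexicographically smallest minimizer of $\hat P$ over $\mathcal F$. Since each $\hat p_j$ is convex, this is done by linear programming.

A *block* is $\mathcal Y_j$ or any closed interval obtained from it by repeated halving. For a center $z\in\mathcal Y_j$ and a resolution $\delta>0$, the *mesh* $\mathcal M_j(z,\delta)$ consists of $a_j$, $b_j$ and the midpoints $t$ of all blocks whose length $\ell$ satisfies

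$$\ell\ge\delta\qquad\text{and}\qquad|t-z|\le K\ell .\tag{5}$$

The method keeps a center $z_j$ and a resolution $\delta_j$ for each participant. It works in epochs. An epoch solves $T$ master problems, averages their solutions, and moves the meshes to the average.

### 3.2 The method in algorithmic form

Set $z_j=(a_j+b_j)/2$ and $\delta_j=(b_j-a_j)/K$, and evaluate $p_j$ on $\mathcal M_j(z_j,\delta_j)$. Then repeat the following epoch.

1. For $t=1,\dots,T$, compute the master solution $\mathbf y^t$. Each participant then evaluates $p_j$ at the midpoints of the one or two gaps whose closure contains $y_j^t$.
2. Set
$$\mathbf z'=\frac1T\sum_{t=1}^T\mathbf y^t,\qquad \delta_j'=\frac14\left(\delta_j+\frac{|z_j'-z_j|}{K}\right).$$
3. Each participant evaluates $p_j$ at the points of $\mathcal M_j(z_j',\delta_j')$ that are not yet nodes.
4. Replace $(\mathbf z,\boldsymbol\delta)$ by $(\mathbf z',\boldsymbol\delta')$.

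**Theorem 1.** *For every instance of (1), every $\chi\ge\chi(A)$ and every integer $q\ge1$, the center $\mathbf z^s$ obtained after $s\ge1$ epochs is feasible and satisfies*

$$\|\mathbf z^s-\mathbf y^*\|_1\le2^{-s}B .$$

*The initialization and each epoch take at most $30\sqrt{\chi/q}+12$ rounds. In particular, for $0<\varepsilon<B$, an error of at most $\varepsilon$ is reached within*

$$\big(30\sqrt{\chi/q}+12\big)\big(\lceil\log_2(B/\varepsilon)\rceil+1\big)$$

*rounds.*

### 3.3 Interpretation

An inaccurate model of one participant can displace many others, and χ bounds this amplification. Compensating for it by mesh density alone takes on the order of χ evaluations. However, a participant can cause an error only when its tentative allocation lies in the gap that contains its optimal allocation, or at an end of that gap. Step 1 then halves that gap. The errors of successive master solutions therefore have a bounded sum, and averaging gains a factor $T$. The mesh gains a further factor $K$. These gains multiply, while their costs in rounds add.

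### 3.4 Proof of the method

The first proposition identifies the participants responsible for the error.

**Proposition 1.** *Let $\mathbf y$ be the master solution for any collection of nodes. Let $G$ be the set of indices $j$ such that $y_j^*$ lies in a gap whose closure contains $y_j$. Then*

$$\|\mathbf y-\mathbf y^*\|_1\le\chi(A)\sum_{j\in G}|y_j-y_j^*| .$$

*Proof.* See the Appendix. □

The second shows that a mesh can be moved and refined with $O(K)$ evaluations, however many scales it contains.

**Proposition 2.** *Let $z,z'\in\mathcal Y_j$ and $\delta>0$.*

*(i) Every $y\in\mathcal Y_j$ lies in a closed interval with endpoints in $\mathcal M_j(z,\delta)$ and length at most $\delta+2|y-z|/K$.*

*(ii) If $\delta'=(\delta+|z'-z|/K)/4$, then $\mathcal M_j(z',\delta')\setminus\mathcal M_j(z,\delta)$ has at most $6K+3$ points.*

*Proof.* See the Appendix. □

*Proof of Theorem 1.* Let $\gamma_j$ be the length of the gap containing $y_j^*$, with $\gamma_j=0$ if $y_j^*$ is a node. Put $\Gamma=\sum_j\gamma_j$. Adding nodes never increases any $\gamma_j$. At the start of an epoch, define

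$$V=\sum_j\delta_j+\frac2K\|\mathbf z-\mathbf y^*\|_1 .$$

All points of the current meshes are nodes, so Proposition 2(i) gives

$$\Gamma\le V.\tag{6}$$

Let $\Gamma_t$ be the value of $\Gamma$ after $t$ repetitions of step 1. Suppose that $j\in G$ in repetition $t$. Then $|y_j^t-y_j^*|\le\gamma_j$, and the gap containing $y_j^*$ is bisected. So $\gamma_j$ decreases by at least $|y_j^t-y_j^*|/2$. Proposition 1 now gives

$$\|\mathbf y^t-\mathbf y^*\|_1\le2\chi\,(\Gamma_{t-1}-\Gamma_t).$$

Averaging over $t$ and using (4) and (6), we obtain

$$\|\mathbf z'-\mathbf y^*\|_1\le\frac{2\chi V}{T}\le\frac{KV}{9}.\tag{7}$$

By step 2 and the triangle inequality,

$$
\sum_j\delta_j'\le\frac14\left(\sum_j\delta_j+\frac{\|\mathbf z-\mathbf y^*\|_1}{K}\right)+\frac{\|\mathbf z'-\mathbf y^*\|_1}{4K}\le\frac V4+\frac V{36}.
$$

Hence the next value of $V$ is at most $V/4+V/36+2V/9=V/2$. Initially $V\le2B/K$, so after $s$ epochs

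$$V\le 2^{1-s}B/K,\qquad\|\mathbf z^s-\mathbf y^*\|_1\le KV/2\le2^{-s}B.\tag{8}$$

The point $\mathbf z^s$ is feasible because it is an average of points of $\mathcal F$.

Step 1 takes at most $2T$ rounds. By Proposition 2(ii), step 3 takes at most $\lceil(6K+3)/q\rceil$ rounds. By (4), their sum is at most $12\sqrt{6\chi/q}+12$, and $12\sqrt6<30$. The initial mesh has at most $2K+1$ points, so the initialization obeys the same bound. □

The convergence statement of [2] also covers the price. The corresponding statement holds here.

**Proposition 3.** *Suppose that $A\mathbf y^\circ<\mathbf C$ for some $\mathbf y^\circ\in\mathcal Y$. Let $\boldsymbol\mu^s\ge0$ be any optimal multiplier of the constraints $A\mathbf y\le\mathbf C$ in $\min_{\mathcal F}\hat P$, formed after $s$ epochs. Then $(\boldsymbol\mu^s)$ is bounded, and each of its limit points is an optimal multiplier of these constraints in (1).*

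*Proof.* See the Appendix. □

### 3.5 Removing the knowledge of χ

For a general matrix, a good bound on $\chi(A)$ may not be available. The method can be run without one.

**Corollary 1.** *There is a method that uses no bound on $\chi=\chi(A)$ and has the following property. For each $0<\varepsilon<B$, its output is feasible and within ℓ₁ distance $\varepsilon$ of $\mathbf y^*$ at all times after*

$$O\big((1+\sqrt{\chi/q})\,\log^2(2\chi)\,\log(2\chi B/\varepsilon)\big)$$

*rounds.*

*Proof.* Run copies $i=1,2,\dots$ of the method, with $4^i$ in place of χ. Let $k_i$ be the power of two in $[2i^2,4i^2)$. Since $\sum_i1/k_i<1$, we can greedily choose disjoint residue classes modulo $k_1,k_2,\dots$. Copy $i$ uses the rounds in the $i$th class. The output is the master solution for the nodes of all copies together.

Consider the first copy with $4^i\ge\chi$. Each of its epochs is completed within $O((1+\sqrt{\chi/q})\,i^2)$ rounds. After $s$ of them, (6) and (8) give $\Gamma\le2^{1-s}B$ for the pooled nodes. By Proposition 1, the error of the output is at most $\chi\Gamma$. □

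## 4 Optimality of the square root

We now show that no deterministic combination of primal and dual subproblems improves the exponent of χ.

**Theorem 2.** *For all integers $\rho,q\ge1$, there is a totally unimodular matrix $A$ with*

$$J=O\big(q\rho^2\log^5(2q\rho)\big)$$

*columns and the following property. Take $\mathbf C=\mathbf 0$, $\mathcal X_j=[-1,1]$ and $h_j(x)=x$. For every deterministic method that uses at most $\rho$ rounds, with at most $q$ subproblems per participant in each, there are convex piecewise-linear costs for which the optimal allocation is unique and lies at ℓ₁ distance at least $B/24$ from the output.*

These matrices satisfy $\chi(A)\le J$. Consequently, for $\chi\ge2$, a deterministic method that guarantees error $B/25$ on all totally unimodular matrices with $\chi(A)\le\chi$ needs

$$\Omega\big(\sqrt{\chi/q}\,/\log^{5/2}\chi\big)$$

rounds in the worst case. Since $r\le J$, the same holds with a bound on the rank in place of χ. Theorem 1 achieves this accuracy in $O(1+\sqrt{\chi/q})$ rounds.

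The hard instance is a chain of stages. Each stage reads an address, looks it up in private tables and produces the address for the next stage. A single table entry has only a small effect on the allocation, so each stage adds up the effects of many tables.

### 4.1 Gates

We build a directed graph, starting from a *ground* vertex of potential 0. The *tension* of an arc is the potential of its head minus that of its tail.

A *gate* is specified by two existing vertices $u,w$, possibly equal, and a continuous function ψ on a compact interval. The interval is divided into pieces $1,\dots,k$, from left to right, and ψ has slope 0 or 1 on each piece. The gate creates a vertex $v$ whose *intended potential* is

$$\pi_v=\pi_w+\psi(\pi_u-\pi_w).\tag{9}$$

It also creates two arcs, each with a continuous convex cost of its tension:

- The cost of $w\to v$ has slope $i$ on the image of piece $i$ under $d\mapsto\psi(d)$.
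- The cost of $v\to u$ has slope $i$ on the image of piece $i$ under $d\mapsto d-\psi(d)$.

Each piece has an image of positive length for exactly one of the two arcs. Each cost is zero to the left of its images and has slope $k+1$ to their right. Finally, fix a number $S\ge k+1$ valid for all gates, and multiply both costs of the $i$th gate created by $(4S+1)^{-i}$.

**Proposition 4.** *Suppose that, when (9) is evaluated gate by gate, every argument lies in the domain of its function ψ. Then the intended potentials are the unique minimizer of the total arc cost among all real potentials that vanish at the ground.*

*Proof.* See the Appendix. □

We use three kinds of *fixed* gate, all with domain $[-1,1]$.

- **Constant.** With $u,w$ at the ground and $\psi\equiv1$, the gate produces potential 1.
- **Cap.** With $w$ at the ground and $\psi(d)=\min\{d,c\}$, it produces $\min\{\pi_u,c\}$.
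- **Conditional addition.** Let $\psi(d)=\min\{\max\{d,0\},c\}$ with $c>0$. Suppose that $\pi_u\in\{0,\omega\}$ and $0\le\pi_w\le\omega-c$, where $\omega\le1$. The gate produces $\pi_w$ if $\pi_u=0$, and $\pi_w+c$ if $\pi_u=\omega$.

A *table gate* has a scale $\eta>0$ and private entries $\beta_0,\dots,\beta_{Q-1}\in\{0,1\}$. Define a continuous function ζ on $[0,4Q]$ with $\zeta(0)=0$. On the four unit pieces of $[4x,4x+4]$, its slopes are $(1,0,0,1)$ if $\beta_x=1$ and $(0,1,1,0)$ if $\beta_x=0$. Thus $\zeta(4x+1)=2x+\beta_x$. The gate uses

$$\psi(d)=\eta\,\big[\zeta(d/\eta+2Q-1)-2(Q-1)\big],$$

with these $4Q$ pieces. For any real σ and any $x\in\{0,\dots,Q-1\}$, substitution in (9) gives

$$
\pi_u=\sigma+2\eta x,\quad \pi_w=\sigma+2\eta(Q-1-x)
\quad\Longrightarrow\quad \pi_v=\sigma+\eta\beta_x .
\tag{10}
$$

A subproblem reveals little about a table. For either arc, the images form $Q$ consecutive cells of length $2\eta$, whose positions do not depend on the entries. Before scaling, the slopes on the two halves of cell $x$ are either $(4x+1,4x+4)$ or $(4x+2,4x+3)$. Both pairs have the same sum, so $\beta_x$ affects the cost only in the interior of cell $x$.

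It follows that the value and the one-sided slopes at a given point depend on at most two entries. Now consider minimizing the unscaled cost minus τ times the tension. If $\tau\in(4x,4x+4]$, all minimizers lie in the closed cell $x$, and the answer depends only on $\beta_x$. If $\tau\notin(0,4Q]$, it depends on no entry. Hence each primal or dual subproblem depends on at most two entries, determined by the subproblem alone. We say that it *touches* them. This remains true after scaling the cost or adding a fixed linear term.

### 4.2 Stages

Let $L=\lceil\log_2(2\rho+2)\rceil$. Let $n$ be the least positive integer with $2^n\ge16q\rho nL$, and put $Q=2^n$ and $S=4Q+1$. Then

$$n=O(\log(2q\rho)),\qquad 16q\rho nL\le Q\le32q\rho nL .\tag{11}$$

An *address* is an integer $x=\sum_{i=0}^{n-1}2^ix_i$ with $x_i\in\{0,1\}$. It is represented *at amplitude* $\omega\in(0,1]$ by $2n$ vertices with potentials $\omega x_i$ and $\omega(1-x_i)$.

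A *stage* receives such a representation and contains $2n$ *accumulators*. An accumulator is a sequence of steps that starts from the ground. The steps are arranged in groups $l=1,\dots,L$ of $4Q$ steps each. In group $l$, put

$$\eta=\frac{2^{-l}\omega}{2Q},\qquad c_l=(1-2^{-l})\,\omega .$$

A step starts from a vertex of potential $\sigma\in[0,c_l]$ and does the following.

1. It forms $\sigma+2\eta x$ by $n$ conditional additions of sizes $2^{i+1}\eta$, controlled by the vertices with potentials $\omega x_i$.
2. It forms $\sigma+2\eta(Q-1-x)$ in the same way, using the vertices with potentials $\omega(1-x_i)$.
3. It applies a table gate with its own entries, obtaining $\sigma+\eta\beta_x$ by (10).
4. It caps the result at $c_l$.

The conditional additions are valid because $c_l+2\eta(Q-1)<\omega$. All potentials lie in $[0,\omega]$, and all arguments lie in the required domains. The cells of the table gates lie in $[-1,1]$, because $2Q\eta\le1/2$.

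With $c_0=0$, we have $c_l-c_{l-1}=2Q\eta$. This gives two facts about an accumulator that receives address $x$.

- **(a)** If all its tables have $\beta_x=0$, its final potential is 0.
- **(b)** If at least $2Q$ tables in each of its groups have $\beta_x=1$, its final potential is $(1-2^{-L})\omega$.

The $2n$ final vertices can therefore represent any address at amplitude $(1-2^{-L})\omega$.

We connect $\rho+1$ stages in sequence. The first receives address 0 at amplitude 1, represented by the ground and one constant gate. The last has output amplitude

$$(1-2^{-L})^{\rho+1}\ge1/2.\tag{12}$$

By (11), the total number of gates is

$$D=1+(\rho+1)\cdot2n\cdot4QL\cdot(2n+2)=O\big(q\rho^2\log^5(2q\rho)\big).$$

### 4.3 Proof of Theorem 2

We first put the construction in the form (1). Add $D$ arcs of zero cost from the ground to the vertex that represents bit 0 of the final output. Then add a reversed copy, with zero cost, of every arc. There are now $J=6D$ arcs. Each arc is a participant, and its resource $y_j\in[-1,1]$ is its tension. Thus $B=12D$.

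Subtract $y_j$ from the cost of every arc. The total cost is unchanged, since an arc and its reverse have opposite tensions. All scaled slopes were smaller than 1, so the resulting costs $f_j$ are decreasing, and $p_j=f_j$.

The graph is connected. A vector is a tension vector exactly when it lies in the kernel of the fundamental cycle matrix $E$ of a spanning tree, and $E$ is totally unimodular ([16], Ch. 19). We take for $A$ the rows of $E$ and of $-E$. This matrix is totally unimodular and does not depend on the tables.

Next we describe the adversary. Call an address $x$ *heavy* in a stage if, in some group of that stage, entry $x$ has been touched in more than $2Q$ tables. Call it *light* otherwise.

Only two participants depend on a given table, so at most $4q\rho$ of its entries are touched in ρ rounds. A group has $4Q$ tables, and therefore makes fewer than $8q\rho$ addresses heavy. A stage has $2nL$ groups. By (11), fewer than $Q$ addresses are heavy, so every stage always has a light address.

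The adversary starts with all entries equal to 0 and with $x^{(1)}=0$. Before round $t$, it maintains three conditions:

- the tables of stages $1,\dots,t-1$ are final and deliver address $x^{(t)}$ to stage $t$;
- the tables of stages $t,\dots,\rho+1$ are all zero;
- $x^{(t)}$ is light in stage $t$, counting the subproblems of rounds $1,\dots,t-1$.

On receiving the subproblems of round $t$, the adversary chooses an address $x^{(t+1)}$ that is light in stage $t+1$, counting this round too. It then takes the accumulators of stage $t$ whose outputs must be nonzero to represent $x^{(t+1)}$. In each of their tables, it sets entry $x^{(t)}$ to 1, unless that entry was touched before round $t$.

No earlier answer changes. Since $x^{(t)}$ was light, (a) and (b) show that stage $t$ now delivers $x^{(t+1)}$. The adversary answers round $t$ from the current tables, and the three conditions hold for $t+1$.

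After ρ rounds, $x^{(\rho+1)}$ is light in the last stage. By the same rule, that stage can be completed so as to output either address 0 or address 1. Both instances agree with all the answers, so the method gives the same output on both.

By Proposition 4, the unique optimal allocation of each instance is the tension vector of its intended potentials. This vector is feasible because the potentials lie in $[0,1]$. By (12), the two allocations differ by at least $1/2$ on each of the $D$ output arcs and on their reverses. Their ℓ₁ distance is thus at least $D=B/12$. The output is at distance at least $B/24$ from one of them. □

## 5 Applications

The following standard estimates turn Theorem 1 into explicit bounds.

**Proposition 5.** *(i) If $A$ is an integer matrix of rank $r$ whose subdeterminants are at most $\Delta\ge1$ in absolute value, then $\chi(A)\le\min\{J,r+1\}\,\Delta$.*

*(ii) If the rows of $A$ are indicator vectors of sets, any two of which are nested or disjoint, then $\chi(A)\le2$.*

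*Proof.* See the Appendix. □

### 5.1 Single and hierarchical budgets

Part (ii) covers the problem of [2]. It also covers hierarchical budgets, such as simultaneous power limits on radios, devices and sites. With $q=1$, Theorem 1 halves the error bound in at most 55 rounds. This figure does not depend on the costs, the number of participants or the depth of the hierarchy.

### 5.2 Network constraints

Total unimodularity holds for flow conservation constraints, for transportation constraints, and for link capacities when the routes are intervals of a line. In these cases the controller can take $\chi=r+1$. With $q=1$, it reaches error ε in

$$O\big(\sqrt{r+1}\,\log(2B/\varepsilon)\big)$$

rounds, for arbitrary convex costs. For a general integer matrix, the factor $\sqrt{r+1}$ becomes $\sqrt{(r+1)\Delta}$, to be compared with $J\Delta$ in [3].

## 6 Conclusions and future work

We have strengthened step-size-free convergence for one coupling constraint to a cost-independent linear rate for any number of linear constraints on scalar resources. At fixed relative accuracy, the worst-case number of rounds of deterministic decomposition is of order $1+\sqrt{\chi/q}$, up to a factor $O(\log^{5/2}\chi)$.

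The rate concerns the allocation $\mathbf y$, not the internal variables $\mathbf x_j$. The controller solves linear programs, which cost more than the projections of the CDM, and we have not tested the method numerically. Two questions remain open. One is whether randomization lowers the exponent $1/2$. The other is whether the factors $\sqrt\chi$ and $\log(B/\varepsilon)$ must multiply at very high accuracy.

## Appendix

### Proof of Proposition 1

Write $(\mathbf y-\mathbf y^*,A(\mathbf y-\mathbf y^*))$ as a sum of conforming elementary vectors $(\mathbf g^k,A\mathbf g^k)$. Let $\mathbf g$ be the sum of those $\mathbf g^k$ that vanish on $G$. We show that $\mathbf g=\mathbf 0$.

By conformity, each coordinate of $\mathbf y^*+\mathbf g$ and of $\mathbf y-\mathbf g$ lies between the corresponding coordinates of $\mathbf y^*$ and $\mathbf y$. The same holds for their images under $A$. Both points are therefore feasible.

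Suppose that $g_j>0$, so that $j\notin G$ and $y_j^*<y_j$. Let $(u,v)$ be the gap with $u<y_j\le v$, and let $\alpha_j$ be the slope of $\hat p_j$ on it. Since $j\notin G$, we have $y_j^*\le u$. Also $y_j^*+g_j\le v$. Chord slopes of a convex function are nondecreasing in both endpoints, so

$$p_j(y_j^*+g_j)-p_j(y_j^*)\le\alpha_jg_j .\tag{13}$$

If $g_j<0$, take the gap with $u\le y_j<v$. Then $y_j^*\ge v$ and $y_j^*+g_j\ge u$, and (13) holds again. Put $\alpha_j=0$ when $g_j=0$.

For small $\theta>0$,

$$\hat P(\mathbf y-\theta\mathbf g)=\hat P(\mathbf y)-\theta\sum_j\alpha_jg_j .$$

The optimality of $\mathbf y^*$, inequality (13) and the optimality of $\mathbf y$ give, in this order,

$$0\le P(\mathbf y^*+\mathbf g)-P(\mathbf y^*)\le\sum_j\alpha_jg_j\le0 .$$

Thus $\mathbf y^*+\mathbf g$ minimizes $P$ and $\mathbf y-\theta\mathbf g$ minimizes $\hat P$ over $\mathcal F$. If $\mathbf g\ne\mathbf 0$, its first nonzero coordinate must be positive by the choice of $\mathbf y^*$ and negative by the choice of $\mathbf y$. Hence $\mathbf g=\mathbf 0$.

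Conforming vectors cannot cancel, so every $\mathbf g^k$ has a nonzero coordinate in $G$. By (3) and conformity,

$$
\|\mathbf y-\mathbf y^*\|_1=\sum_k\|\mathbf g^k\|_1\le\chi(A)\sum_k\sum_{j\in G}|g_j^k|=\chi(A)\sum_{j\in G}|y_j-y_j^*| .\qquad\square
$$

### Proof of Proposition 2

(i) Starting from $\mathcal Y_j$, repeatedly pass to a half that contains $y$. Stop at the first block whose midpoint $t$ is not in the mesh, and let $\ell$ be its length. Its endpoints are in the mesh. By (5), either $\ell<\delta$ or $|t-z|>K\ell$. In the second case, $|y-z|>(K-\tfrac12)\ell\ge K\ell/2$. In both cases $\ell\le\delta+2|y-z|/K$.

(ii) Put $\delta^+=\delta+|z'-z|/K$, so that $\mathcal M_j(z,\delta^+)\subseteq\mathcal M_j(z,\delta)$. By symmetry, assume $z'\ge z$.

Let $t\in\mathcal M_j(z',\delta^+)\setminus\mathcal M_j(z,\delta^+)$ be the midpoint of a block of length $\ell$. Then $t-K\ell\in(z,z']$. Since $K$ is an integer, $t-K\ell-a_j$ is an odd multiple of $\ell/2$. Block lengths differ by powers of two, so the point $t-K\ell$ determines $\ell$, and hence $t$.

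All these points belong to $a_j+(\ell_0/2)\mathbb Z$, where $\ell_0$ is the least block length that is at least $\delta^+$. (If there is no such length, there are no such points.) Their number is therefore at most

$$2(z'-z)/\delta^++1\le2K+1.$$

Lowering the resolution from $\delta^+$ to $\delta'=\delta^+/4$ admits at most two further block lengths. By (5), each contributes at most $2K+1$ points. The total is at most $6K+3$. □

### Proof of Proposition 3

Let $\hat P_s$ be the model after $s$ epochs. We have $P\le\hat P_s\le\max_{\mathcal Y}P$ on $\mathcal Y$. By (6), (8) and continuity, $\hat P_s(\mathbf y^*)\to P(\mathbf y^*)$. Linear programming duality gives, for every $\mathbf y\in\mathcal Y$,

$$\hat P_s(\mathbf y)+(\boldsymbol\mu^s)^{\mathsf T}(A\mathbf y-\mathbf C)\ge\min_{\mathcal F}\hat P_s\ge P(\mathbf y^*).\tag{14}$$

Taking $\mathbf y=\mathbf y^\circ$ shows that $(\boldsymbol\mu^s)$ is bounded. Let $\boldsymbol\mu\ge0$ be a limit point and put $\boldsymbol\lambda=A^{\mathsf T}\boldsymbol\mu$. Taking $\mathbf y=\mathbf y^*$ and passing to the limit gives $\boldsymbol\mu^{\mathsf T}(A\mathbf y^*-\mathbf C)\ge0$. By feasibility, this quantity is zero.

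Fix $j$, and let $t$ be the midpoint of a block of length $\ell$ with $|t-y_j^*|<K\ell$. By (8), the centers tend to $\mathbf y^*$ and the resolutions tend to zero, so $t$ is eventually a node. Apply (14) to $\mathbf y^*$ with its $j$th coordinate replaced by $t$. In the limit,

$$p_j(t)+\lambda_jt\ge p_j(y_j^*)+\lambda_jy_j^* .$$

Since $K\ge2$, such points $t$ accumulate at $y_j^*$ from each side available in $\mathcal Y_j$. By convexity, $y_j^*$ minimizes $p_j(y)+\lambda_jy$ on $\mathcal Y_j$. So $\mathbf y^*$ minimizes the Lagrangian and satisfies complementary slackness, and $\boldsymbol\mu$ is optimal. □

### Proof of Proposition 4

Consider one gate before scaling. Fix its inputs at their intended potentials, with difference $d$, and put its output at the intended potential too.

The right derivative of its cost with respect to the output potential is $i_1-i_0$. Here $i_1$ is the index of the first piece of slope 1 that extends to the right of $d$, or $k+1$ if there is none. Likewise, $i_0$ is the index of the last piece of slope 0 that extends to the left of $d$, or 0 if there is none. No piece has both slopes, so $i_1-i_0\ge1$. Symmetrically, the left derivative is at most $-1$.

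Now let the potentials deviate from the intended ones by a vector $\mathbf e$ that vanishes at the ground. The arc costs are convex and $S$-Lipschitz. Hence the unscaled cost of a gate with output $v$ and inputs $u,w$ increases by at least

$$|e_v|-S\,(|e_u|+|e_w|).$$

Put $M=4S+1$ and number each vertex by the gate that created it. A vertex is an input only to later gates, and at most twice to each. The total scaled cost therefore increases by at least

$$\sum_iM^{-i}|e_i|\Big(1-2S\sum_{l\ge1}M^{-l}\Big)=\frac12\sum_iM^{-i}|e_i|,$$

which is positive unless $\mathbf e=\mathbf 0$. □

### Proof of Proposition 5

Let $(\mathbf g,A\mathbf g)$ be elementary. Let $U$ be the support of $\mathbf g$, and let $R$ be the set of rows on which $A\mathbf g$ vanishes. The kernel of the submatrix $A_{R,U}$ is spanned by $\mathbf g_U$. Otherwise, a combination with a second kernel vector would give a nonzero vector of $\mathcal W$ with smaller support.

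(i) It follows that $|U|\le\min\{J,r+1\}$. By Cramer's rule, $\mathbf g_U$ is proportional to a vector of nonzero integers of absolute value at most Δ. This gives the bound.

(ii) Remove repeated rows of $A_{R,U}$, and subtract from each set its maximal proper subsets in the family. This preserves the row space and produces indicator vectors of disjoint sets. The kernel of such a matrix can be spanned by one vector without zero entries only if $|U|=1$, or if $|U|=2$ and the two entries are opposite. Hence $\chi(A)\le2$. □
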